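# Uniform nonparametric inference for conditional moments at a possibly unidentified parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform series confidence band can be used to test a conditional moment restriction when a root-$n$ consistent value of its parameter is available. We ask what happens when the parameter is fitted to the same restriction, on the same data, and may be unidentified. We show that, as the number $m$ of series terms diverges, the unadjusted band for the conditional moment at the continuously updated GMM estimator is asymptotically exact, whatever the strength of identification. We assume a Gaussian coupling and covariance estimates that hold uniformly in the parameter at polynomial rates, a regularity condition on the correlation between residuals at different parameter values, and at most mild misspecification. If, in addition, the conditional moments are not too sharply peaked, the null rejection probability of the sup-t test converges to its nominal level. Any parameter value within $m^{1/2-\epsilon}$ of the minimum of the criterion may be used. Examples show that the exponents in the conditions on fit, misspecification and peakedness cannot be improved.

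*JEL classification:* C12, C14, C22

*Keywords:* Continuous updating; Series estimation; Specification test; Strong approximation; Weak identification

## 1. Introduction

Equilibrium models often imply that a residual $g(Y_t^*,\gamma)$ has mean zero given a state variable $X_t$. A direct check is to regress the residual on a growing number $m$ of approximating functions and draw a uniform confidence band around the fit. The band delivers a sup-t test, and it also shows the states in which the model fails. To draw it, however, one must choose a value of $\gamma$.

Li and Liao (2020), who developed this method for time series, offer two ways to proceed. One is to plug in any $n^{1/2}$-consistent proxy. They do not require the restriction to identify $\gamma$, but when it does not, the proxy has to come from other information. The second way is to invert the test and see whether the resulting Anderson–Rubin set is empty. This needs no identification, but it can be very conservative.

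We study a third way, which is to fit $\gamma$ to the restriction being tested and then treat the fitted value as known. Without identification this looks unsafe. The estimator need not converge, and it is chosen precisely to make the sampling noise look small. For this reason the minimized GMM criterion, Hansen's $J$ statistic, has a null distribution that depends on the strength of identification.

Our main finding is that the sup-t statistic escapes this problem. Suppose that the coupling and covariance conditions of Li and Liao (2020) hold uniformly in $\gamma$ at polynomial rates. Suppose also that residuals which are nearly collinear on average are nearly proportional in every state. Let $\hat\gamma$ minimize the continuously updated criterion up to an error of order $m^{1/2-\epsilon}$. Then the usual band covers the conditional moment at $\hat\gamma$ with probability tending to $1-\alpha$, provided that the smallest noncentrality of the criterion is $O(m^{1-\epsilon})$ (Theorem 2).

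Under the null hypothesis, the test rejects with probability tending to $\alpha$ if a shape condition also holds (Theorem 3). For standard bases it suffices that the ratio of the sup norm to the $L_2$ norm of each conditional moment is $o(m^{1/4}/\log m)$. The parameter may be strongly, weakly, partially or not at all identified, and it may lie on a boundary. There is no sample splitting, and the critical value is unchanged.

We verify the high-level conditions for smooth nonlinear models with a sufficient state variable, when $m$ is a small power of $n$ (Theorem 4). We then show that the exponents $1/2$, $1$ and $1/4$ above are sharp under the high-level conditions (Theorem 5). The same theorem gives a design in which our test has power tending to one, while the Anderson–Rubin check and the $J$ test have power tending to zero.

The proof rests on a strong approximation for a Gaussian vector that has been selected by its chi-square statistic (Theorem 1). We show that all near-minimizers of the criterion carry almost the same noise, up to scale, even if they are far apart as parameters. One near-minimizer is a draw from a Gibbs distribution. That draw responds so weakly to the data in any single direction that its t-process remains approximately Gaussian.

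These results connect to the literature on specification tests with many moments. Pivotal limits for $J$-type statistics are known under identification (Donald et al., 2003), and under many weak moments that still permit consistent estimation (Newey and Windmeijer, 2009; Chao et al., 2014). The closest result we know is that of Dovonon and Gospodinov (2024), who retain a normal limit when first-order local identification fails but global identification holds.

Without identification one can use projection, as in Stock and Wright (2000), or the test of Antoine and Lavergne (2026) for linear models. These control size but may under-reject. Andrews and Mikusheva (2016) construct similar tests of a given parameter value. Andrews (2017) constructs subvector tests with correct worst-case size that are efficient under strong identification. We make no efficiency claim. What appears to be new is that an ordinary full-sample plug-in procedure is asymptotically exact when no consistent estimator exists.

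Our technique borrows from several sources. Asymptotic independence of a sum and a maximum is classical (see Hsing, 1995), but it does not by itself handle an arbitrary near-minimizer over a large, highly correlated family. Our bound on near-ties is a chi-square counterpart of Gaussian anti-concentration results by Nazarov (2003) and Belloni et al. (2024). Randomized selection as a route to valid inference goes back to the exponential mechanism of McSherry and Talwar (2007); see Zrnic and Jordan (2023). Here the randomization appears only in the proof. Controlling a transport distance through the gradient of a density is also a known idea (see Eldan, 2018).

Section 2 states the main results. Section 3 gives primitive conditions and the sharpness examples, and Section 4 closes with some limitations. The appendix contains all proofs.

*Notations.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_S$ for the spectral norm. For a function $f$ of the state, $\|f\|_\infty$ is its sup norm and $\|f\|_2^2=n^{-1}\sum_t\mathbb E[f(X_t)^2]$. All objects, including the distribution of the data, may depend on $n$, except those called constants. Throughout, $m=m_n\to\infty$ and $L=\log m$.

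## 2. Main results

Section 2.1 treats a purely Gaussian selection problem. Sections 2.2 and 2.3 apply it to confidence bands and to testing.

### 2.1. Strong approximation after chi-square selection

Let $P(x)\in\mathbb R^m\setminus\{0\}$, $x\in\mathcal X$, collect the approximating functions. Let $\xi_1,\dots,\xi_N$ be jointly Gaussian vectors in $\mathbb R^m$ with $\xi_i\sim\mathcal N(0,\Sigma_i)$. Define
$$\sigma_i(x)=(P(x)^\top\Sigma_iP(x))^{1/2},\qquad t_i(x)=\frac{P(x)^\top\xi_i}{\sigma_i(x)},\qquad T_i=\sup_{x\in\mathcal X}|t_i(x)|,$$
and let $F_i$ be the distribution function of $T_i$. An index is selected by approximately minimizing
$$H_i=c_i+\xi_i^\top\Sigma_i^{-1}\xi_i ,$$
where the $c_i$ are arbitrary nonrandom numbers. In our application the $c_i$ carry the identifying information, so it is important to leave them unrestricted.

**Assumption 1.** For constants $K\ge1$ and $\epsilon\in(0,1/4]$:

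(i) $N\le m^K$, and the eigenvalues of each $\Sigma_i$ lie in $[1/K,K]$;

(ii) the vectors $P(x)/\|P(x)\|$ span $\mathbb R^m$ and have a $1/m$-net with at most $m^K$ points;

(iii) for all $i$ and $j$,
$$\min_{\lambda\in\mathbb R}\|\mathrm{Var}(\xi_i-\lambda\xi_j)\|_S\le K\Big(m^{-1}\min_{B\in\mathbb R^{m\times m}}\mathbb E\|\xi_i-B\xi_j\|^2\Big)^{\epsilon}.$$

Condition (iii) says that if $\xi_j$ predicts $\xi_i$ well on average across coordinates, then the two are nearly proportional in every direction. It allows independent vectors and identical ones. It excludes, for example, two vectors that agree except in a single coordinate, where they are independent.

**Theorem 1.** *Suppose that Assumption 1 holds and fix $a\in(0,1/8]$. Let $\hat\imath$ be any random index such that*
$$\mathbb P\big(H_{\hat\imath}\le\min_iH_i+m^{1/2-a}\big)\to1. \tag{2.1}$$

*(a) On an extension of the probability space there are a random index $\tilde\imath$, a random sign $s$, and a vector $\tilde\xi$ whose law given $\tilde\imath$ is $\mathcal N(0,\Sigma_{\tilde\imath})$, such that*
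$$\sup_{x\in\mathcal X}\Big|t_{\hat\imath}(x)-s\,\frac{P(x)^\top\tilde\xi}{\sigma_{\tilde\imath}(x)}\Big|=O_p\big(m^{-a\epsilon/4}L^{1/2}\big). \tag{2.2}$$

*(b) $F_{\hat\imath}(T_{\hat\imath})$ converges in distribution to the uniform law on $[0,1]$.*

**Comment.** Up to sign, the selected t-process behaves as if its index had been chosen on an independent sample. This is so even if an adversary picks $\hat\imath$ among the near-minimizers. The sign appears because the criterion cannot distinguish $\xi$ from $-\xi$, and it is harmless for two-sided inference.

### 2.2. Uniform inference at a fitted parameter

We observe $(Y_t^*,X_t)$ for $1\le t\le n$, with $X_t\in\mathcal X$. For $\gamma$ in a set $\Gamma$, let
$$h(x,\gamma)=\mathbb E[g(Y_t^*,\gamma)\mid X_t=x],\qquad u_t(\gamma)=g(Y_t^*,\gamma)-h(X_t,\gamma).$$
Let $\hat b(\gamma)$ be the least-squares coefficient of $g(Y_t^*,\gamma)$ on $P(X_t)$. Denote the fit by $\hat h(x,\gamma)=P(x)^\top\hat b(\gamma)$ and the residuals by $\hat u_t(\gamma)$. Set
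$$\widehat Q=\frac1n\sum_tP(X_t)P(X_t)^\top,\qquad \widehat A(\gamma)=\frac1n\sum_t\hat u_t(\gamma)^2P(X_t)P(X_t)^\top,$$
and $Q=\mathbb E\widehat Q$, $\widehat\Sigma(\gamma)=\widehat Q^{-1}\widehat A(\gamma)\widehat Q^{-1}$, $\hat\sigma(x,\gamma)^2=P(x)^\top\widehat\Sigma(\gamma)P(x)$. In this section $\widehat A(\gamma)$ may be replaced by any other estimator, such as a HAC estimator, for which Assumption 2 below holds.

The criterion
$$J(\gamma)=n\,\hat b(\gamma)^\top\widehat\Sigma(\gamma)^{-1}\hat b(\gamma)$$
is the continuously updated GMM criterion (Hansen et al., 1996) with instruments $P(X_t)$ and weight matrix $\widehat A(\gamma)^{-1}$. All we require of the fitted value $\hat\gamma\in\Gamma$ is
$$J(\hat\gamma)\le\inf_{\gamma\in\Gamma}J(\gamma)+O_p(m^{1/2-\epsilon}). \tag{2.3}$$

**Algorithm 1** (*Band and test at a fitted parameter*).

Step 1. Find $\hat\gamma$ satisfying (2.3).

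Step 2. With $\omega\sim\mathcal N(0,I_m)$ independent of the data, let $cv_\alpha$ be the conditional $1-\alpha$ quantile of $\sup_x|P(x)^\top\widehat\Sigma(\hat\gamma)^{1/2}\omega|/\hat\sigma(x,\hat\gamma)$.

Step 3. Report the band $\hat h(x,\hat\gamma)\pm n^{-1/2}cv_\alpha\,\hat\sigma(x,\hat\gamma)$. Reject the model if $\widehat T(\hat\gamma)>cv_\alpha$, where $\widehat T(\gamma)=\sup_xn^{1/2}|\hat h(x,\gamma)|/\hat\sigma(x,\gamma)$. □

Steps 2 and 3 are the procedure of Li and Liao (2020), unchanged.

**Assumption 2.** There are a map $\gamma\mapsto i(\gamma)$ from $\Gamma$ onto $\{1,\dots,N\}$, nonrandom vectors $b_i$, and Gaussian vectors $\xi_i$ satisfying Assumption 1, such that:

(i) the eigenvalues of $Q$ lie in $[1/K,K]$, and
$$\sup_{x,\gamma}\,(1+\|P(x)\|^{-1})\,n^{1/2}|h(x,\gamma)-P(x)^\top b_{i(\gamma)}|=O(m^{-\epsilon});$$

(ii) $\sup_\gamma\|n^{1/2}(\hat b(\gamma)-b_{i(\gamma)})-\xi_{i(\gamma)}\|=O_p(m^{-\epsilon})$;

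(iii) $\sup_\gamma\|\widehat\Sigma(\gamma)-\Sigma_{i(\gamma)}\|_S=O_p(m^{-1/2-\epsilon})$.

The map $i(\cdot)$ is a fine discretization that is used only in the theory. Conditions (i)–(iii) are the requirements of Theorem 2 of Li and Liao (2020), made uniform in $\gamma$ and with a polynomial margin in place of a logarithmic one. We use the Euclidean (Yurinskii) form of the coupling in (ii) because $J$ depends on the whole coefficient vector. Nothing requires $h(\cdot,\gamma)$ to vary with $\gamma$.

**Theorem 2.** *Suppose that Assumption 2 and (2.3) hold, and that*
$$\inf_{\gamma\in\Gamma}n\|h(\cdot,\gamma)\|_2^2=O(m^{1-\epsilon}). \tag{2.4}$$

*(a) The strong approximation (2.2) holds, with $a=\epsilon/3$, when $t_{\hat\imath}(x)$ is replaced by*
$$\hat t(x)=n^{1/2}\big(\hat h(x,\hat\gamma)-h(x,\hat\gamma)\big)/\hat\sigma(x,\hat\gamma).$$

*(b) The probability that the band in Algorithm 1 contains $h(x,\hat\gamma)$ for all $x\in\mathcal X$ converges to $1-\alpha$.*

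**Comments.** (i) The target $h(\cdot,\hat\gamma)$ is the population conditional moment at the value that the researcher actually reports. Condition (2.4) holds under correct specification. It also allows local misspecification well beyond the order $m^{1/2}$ that a $J$ test can detect when $\gamma$ is known.

(ii) The set $\Gamma$ needs no further structure. It may be a union of competing models, in which case the theorem gives an exact band for the best-fitting one.

### 2.3. Specification test without identification

We now test the hypothesis
$$h(\cdot,\gamma_0)=0\quad\text{for some }\gamma_0\in\Gamma. \tag{2.5}$$
Under (2.5), $\hat\gamma$ need not approach $\gamma_0$. The proof of Theorem 2 does show that $n\|h(\cdot,\hat\gamma)\|_2^2=O_p((mL)^{1/2})$. The next assumption ensures that a misfit of this size is invisible to the sup-t statistic.

**Assumption 3.** Uniformly over those $\gamma$ with $n\|h(\cdot,\gamma)\|_2^2\le m^{1/2}L$, we have $\sup_xn^{1/2}|h(x,\gamma)|/\|P(x)\|=o(L^{-1/2})$.

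Suppose that $\inf_x\|P(x)\|^2\ge m/K$, as for the usual normalized bases. Then Assumption 3 holds whenever
$$\|h(\cdot,\gamma)\|_\infty\le\kappa\,\|h(\cdot,\gamma)\|_2\quad\text{for all }\gamma \tag{2.6}$$
with $\kappa=o(m^{1/4}/L)$, because the supremum in the assumption is $O(\kappa m^{-1/4}L^{1/2})$.

Condition (2.6) restricts the shape of $h$ and not its size. For instance, it holds with bounded $\kappa$ if every $h(\cdot,\gamma)$ lies in the span of finitely many fixed bounded functions with a uniformly nonsingular Gram matrix. The coefficients may depend on $(n,\gamma)$ in any way. This covers linear models with first stages of fixed shape and arbitrary strength.

**Theorem 3.** *Suppose that Assumption 2 and (2.3) hold.*

*(a) Under (2.5) and Assumption 3, the rejection probability of the test in Algorithm 1 converges to $\alpha$.*

*(b) There is a constant $C_0$ such that the rejection probability converges to one whenever $\inf_\gamma\sup_xn^{1/2}|h(x,\gamma)|/\|P(x)\|\ge C_0L^{1/2}$.*

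**Comments.** (i) Part (a) holds along arbitrary sequences of distributions. The test is therefore asymptotically similar over any class of null distributions on which the assumptions hold uniformly. It also rejects whenever the Anderson–Rubin set is empty, since then every $\gamma$ is rejected.

(ii) Write $\gamma=(\gamma_1,\gamma_2)$ and apply the test with $\gamma_1$ held fixed, fitting only $\gamma_2$. Under the conditions of part (a), the unrejected values of $\gamma_1$ cover the true one with probability tending to $1-\alpha$, whether or not $\gamma_2$ is identified. This set is contained in the projection of the Anderson–Rubin set.

## 3. Primitive conditions and sharpness

### 3.1. Nonlinear models with a sufficient state

We verify Assumption 2 in a setting typical of dynamic equilibrium models. Let $\mathcal F_{t-1}$ be generated by $(X_s,Y^*_{s-1})_{s\le t}$.

**Assumption 4.** $\Gamma$ is a subset of a fixed bounded set in $\mathbb R^d$, the data are strictly stationary, and for a constant $K\ge1$:

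(i) the law of $Y_t^*$ given $\mathcal F_{t-1}$ depends only on $X_t$, and $\mathrm{Var}(n^{-1/2}\sum_tf(X_t))\le K\|f\|_\infty^2$ for all bounded $f$;

(ii) $|g(y,\gamma)|\le G(y)$ and $|g(y,\gamma)-g(y,\gamma')|\le G(y)\|\gamma-\gamma'\|$, where $\mathbb E[G(Y_t^*)^q|X_t=x]\le K$ for $q=\max(4,2d)$;

(iii) $\mathbb E[u_t(\gamma)^2|X_t=x]\ge1/K$, and for all $\gamma,\gamma'$,
$$\min_{\lambda\in\mathbb R}\sup_x\mathbb E[(u_t(\gamma)-\lambda u_t(\gamma'))^2|X_t=x]\le K\Big(\inf_{\lambda(\cdot)}\mathbb E[(u_t(\gamma)-\lambda(X_t)u_t(\gamma'))^2]\Big)^{1/K};$$

(iv) Assumption 1(ii) holds, the eigenvalues of $Q$ lie in $[1/K,K]$, and $m/K\le\|P(x)\|^2\le m^K$;

(v) $\sup_\gamma\min_bn^{1/2}\|h(\cdot,\gamma)-P^\top b\|_\infty\le Km^{-1/K}$.

The variance bound in (i) follows from summable strong mixing coefficients. Condition (iii) holds, for example, if $u_t(\gamma)=\theta(\gamma)^\top U_t$, where $\|\theta(\gamma)\|$ and the eigenvalues of $\mathrm{Var}(U_t|X_t)$ are bounded above and away from zero. In that case both minimized expectations are comparable to $\min_\lambda\|\theta(\gamma)-\lambda\theta(\gamma')\|^2$.

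**Theorem 4.** *There is $\rho>0$, depending only on $K$ and $d$, with the following property. If Assumption 4 holds and $n^{\rho'}\le m\le n^{\rho}$ for some constant $\rho'>0$, then Assumption 2 holds with suitable constants.*

**Comment.** We have not optimized $\rho$. Since it is small, condition (v) requires $h$ to be very smooth in $x$.

### 3.2. Sharpness of the exponents, and a gain in power

Consider the following design. Let $n=m^4$, and let $X_t$ cycle through $\{1,\dots,m\}$ from a uniformly distributed starting point. The $j$th approximating function is $m^{1/2}1\{x=j\}$. Let $\Gamma=\{1,\dots,N\}$ with $N\le m^2$, and
$$g(Y_t^*,\gamma)=(m/n)^{1/2}\mu_{\gamma,X_t}+U_{t,\gamma}.$$
The $U_{t,\gamma}$ are i.i.d. standard normal and independent of the state. The vectors $\mu_\gamma\in\mathbb R^m$ are free, and $n\|h(\cdot,\gamma)\|_2^2=\|\mu_\gamma\|^2$.

**Theorem 5.** *This design satisfies Assumption 2. Each of the following holds for suitable vectors $\mu_\gamma$. In (b)–(d), $\hat\gamma$ is the exact minimizer of $J$.*

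*(a) (Fit.) For fixed $N$, (2.5) and Assumption 3 hold, yet there are two choices of $\hat\gamma$ with $J(\hat\gamma)\le\min J+O_p(m^{1/2})$ whose rejection probabilities converge to $\alpha^N$ and to $1-(1-\alpha)^N$.*

*(b) (Misspecification.) For $N=m^2$, the infimum in (2.4) equals $mL$, and the coverage probability of the band converges to zero.*

*(c) (Peakedness.) For fixed $N$, (2.5) holds and (2.6) holds with $\kappa=m^{1/4}L$, yet the rejection probability is at least $1-1/N-o(1)$.*

*(d) (Power.) For $N=m$, (2.5) fails and our test rejects with probability tending to one. The probability that the Anderson–Rubin set is empty tends to zero, and so does the probability that $\min J$ exceeds the $\chi^2_m$ critical value.*

**Comment.** Part (a) shows that, without identification, one cannot be fully agnostic about the proxy, even when every candidate satisfies the restriction exactly. Parts (b) and (c) show that (2.4) and Assumption 3 cannot be dropped.

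## 4. Conclusion

Under the conditions above, the plug-in principle for uniform series inference does not need a consistent parameter value. It is enough that the value nearly minimizes the continuously updated criterion.

The theory has limits. It requires $m\to\infty$ and says nothing about accuracy with the few terms often used in applications. It does not cover the band under fixed misspecification. Nor does it cover two-step GMM, because our argument uses the fact that continuous updating gives the noise in the criterion the same mean at every $\gamma$.

## Appendix A. Proofs

Below, $C$ is a constant that may change from line to line, and $m$ is taken large. For $z\in\mathbb R^m$ put $|z|_i=\sup_x|P(x)^\top z|/\sigma_i(x)$. This is a norm, and $T_i=|\xi_i|_i$. We use four standard facts, in which $W$ is a standard Gaussian vector.

**(F1)** (Hanson–Wright; see Rudelson and Vershynin, 2013.) For symmetric $M$ and $y>0$, we have $|W^\top MW-\mathrm{tr}M|\le C(\|M\|y^{1/2}+\|M\|_Sy)$ with probability at least $1-2e^{-y}$.

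**(F2)** Let $V_k$ be at most $m^{2K}$ centered Gaussian vectors in $\mathbb R^m$ with $\|\mathrm{Var}\,V_k\|_S\le\eta^2$. Then $\max_{i,k}|V_k|_i$ has mean at most $C\eta L^{1/2}$, and exceeds $C\eta L^{1/2}$ with probability at most $1/m$. Indeed, $|z|_i\le K^{1/2}(\max_p|p^\top z|+\max_l|z_l|)$, where $p$ ranges over the net in Assumption 1(ii). So only polynomially many scalar normal variables are involved.

**(F3)** (Chernozhukov et al., 2014, Corollary 2.1.) If $T<\infty$ is the supremum of the absolute value of a separable centered Gaussian process with unit variance, then $\mathbb P(|T-y|\le\eta)\le4\eta(\mathbb ET+1)$ for all $y$ and $\eta\ge0$. With (F2), each $F_i$ is therefore $CL^{1/2}$-Lipschitz.

**(F4)** (See Houdré and Pérez-Abreu, 1995.) Let $W'$ be an independent copy of $W$. For locally Lipschitz $f_1,f_2$ with square-integrable gradients,
$$\mathrm{Cov}(f_1(W),f_2(W))=\int_0^1\mathbb E\big[\nabla f_1(W)^\top\nabla f_2(rW+\sqrt{1-r^2}\,W')\big]dr.$$

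### A.1. Proof of Theorem 1

Write $Z_i=\Sigma_i^{-1/2}\xi_i=B_iW$ for a single standard Gaussian vector $W$. Since $B_iB_i^\top=I_m$, the matrix $\Pi_i=B_i^\top B_i$ is an orthogonal projection of rank $m$, and $H_i=c_i+W^\top\Pi_iW$. Define the pseudometric $\Delta_{ij}=(2m)^{-1/2}\|\Pi_i-\Pi_j\|$. Then
$$\Delta_{ij}^2=1-m^{-1}\mathrm{tr}(\Pi_i\Pi_j)=m^{-1}\min_B\mathbb E\|Z_i-BZ_j\|^2. \tag{A.1}$$
Call $i$ a *near-minimizer* if $H_i\le\min_jH_j+m^{1/2-a}$.

**Lemma A1.** *With probability $1-O(Lm^{-a/2})$, any two near-minimizers $i$ and $j$ satisfy $\Delta_{ij}\le4m^{-a/4}$.*

**Proof.** *Step 1: reduction to a separated family.* Let $\mathcal S$ be a maximal set of indices with pairwise distances above $m^{-a}$. Map each $i$ to some $\nu(i)\in\mathcal S$ within distance $m^{-a}$, with $\nu(k)=k$ on $\mathcal S$. For $k\in\mathcal S$ put
$$c_k^0=\min\{c_i:\nu(i)=k\},\qquad H_k^0=c_k^0+W^\top\Pi_kW.$$
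Let $D=\max_i|W^\top(\Pi_i-\Pi_{\nu(i)})W|$. These matrices have trace zero, so (F1) gives $D\le CL^{1/2}m^{1/2-a}$ with probability at least $1-1/m$. Also $H^0_{\nu(i)}\le H_i+D$ and $\min H\le\min H^0+D$. On this event, every near-minimizer $i$ therefore satisfies
$$H^0_{\nu(i)}\le\min H^0+\tau,\qquad\tau=CL^{1/2}m^{1/2-a}.$$

Put $\delta=m^{-a/4}$. Let $\mathcal M_k$ be the event that $k$ minimizes $H^0$. Let $\mathcal B_k$ be the event that, in addition, some $j\in\mathcal S$ has $\Delta_{jk}>\delta$ and $H_j^0\le H_k^0+\tau$. By the triangle inequality, it suffices to show that $\sum_k\mathbb P(\mathcal B_k)=O(Lm^{-a/2})$.

We may assume $|\mathcal S|\ge2$. For $j\ne k$, the difference $H_j^0-H_k^0$ is a nonconstant polynomial in $W$. Ties thus have probability zero, and $\sum_k\mathbb P(\mathcal M_k)=1$.

*Step 2: monotonicity in the radius.* Fix $k\in\mathcal S$. Write $W=R\vartheta+W^\perp$, where $R=\|\Pi_kW\|$, $\vartheta=\Pi_kW/R$ and $W^\perp=(I-\Pi_k)W$. These three variables are independent, and $R^2\sim\chi_m^2$. For $j\in\mathcal S\setminus\{k\}$ we have $H_j^0-H_k^0=f_j(R)$, where
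$$f_j(r)=c_j^0-c_k^0+\|\Pi_jW^\perp\|^2-q_jr^2+2v_jr,$$
with $q_j=1-\vartheta^\top\Pi_j\vartheta$ and $v_j=\vartheta^\top\Pi_jW^\perp$.

Apply (F1) to $\Pi_k$ and $\Pi_k\Pi_j\Pi_k$, and use (A.1). Note also that, given $\vartheta$, $v_j$ is centered normal with variance at most one. It follows that, with probability at least $1-m^{-K-1}$,
$$|q_j-\Delta_{jk}^2|\le C(L/m)^{1/2}\quad\text{and}\quad|v_j|\le CL^{1/2}\quad\text{for all }j.$$
Since $\Delta_{jk}^2\ge m^{-1/4}$, the event
$$\mathcal E_k=\{q_j\ge\Delta_{jk}^2/2\ \text{ and }\ |v_j|\le m^{1/2}\Delta_{jk}^2/8\ \text{ for all }j\in\mathcal S\setminus\{k\}\}$$
has probability at least $1-m^{-K-1}$. It depends only on $(\vartheta,W^\perp)$. On $\mathcal E_k$,
$$f_j'(r)\le-m^{1/2}\Delta_{jk}^2/4\qquad\text{for }r\ge m^{1/2}/2. \tag{A.2}$$

*Step 3: a relative bound.* Choose a constant $C_1$ so that $R$ lies in $\mathcal R=\{r:|r-m^{1/2}|\le C_1L^{1/2}\}$ with probability at least $1-m^{-K-1}$. Condition on a value of $(\vartheta,W^\perp)$ in $\mathcal E_k$.

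By (A.2), the set $\{r\ge m^{1/2}/2:\min_jf_j(r)\ge0\}$ is either empty or an interval $[m^{1/2}/2,r^*]$. If it is empty, $\mathcal B_k\cap\{R\in\mathcal R\}$ cannot occur. Otherwise, on that event $R\le r^*$, and for some $j$,
$$0\le f_j(r^*)\le\tau-(r^*-R)m^{1/2}\delta^2/4.$$
Hence $R\in[r^*-w,r^*]$, where $w=4\tau/(m^{1/2}\delta^2)\le CL^{1/2}m^{-a/2}\le L^{-1/2}$.

We may assume that this interval meets $\mathcal R$. The logarithm of the density of $R$ has derivative $(m-1)/r-r$, which is $O(L^{1/2})$ within distance one of $\mathcal R$. The density therefore varies by at most a constant factor on $[r^*-L^{-1/2},r^*]$. Whenever $R$ lies in this longer interval, $\mathcal M_k$ occurs. Thus
$$\mathbb P(\mathcal B_k,\,R\in\mathcal R\mid\vartheta,W^\perp)\le CwL^{1/2}\,\mathbb P(\mathcal M_k\mid\vartheta,W^\perp).$$
Taking expectations and summing over $k$ gives $\sum_k\mathbb P(\mathcal B_k)\le CwL^{1/2}+2/m$. □

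**Lemma A2.** *Let $\beta>0$. Given $W$, draw $\tilde\imath$ with probabilities $\pi_i(W)=e^{-\beta H_i}/\sum_je^{-\beta H_j}$. Then there is a vector $\tilde\xi$, with law $\mathcal N(0,\Sigma_{\tilde\imath})$ given $\tilde\imath$, such that $\mathbb E|\xi_{\tilde\imath}-\tilde\xi|_{\tilde\imath}\le C\beta L^{1/2}$.*

**Proof.** Write $\xi_i=M_iW$ and $p_i=\mathbb E\pi_i(W)>0$. Let $\varphi$ be 1-Lipschitz for $|\cdot|_i$, so that $|z^\top\nabla\varphi|\le|z|_i$ almost everywhere. By (F4),
$$p_i\big|\mathbb E[\varphi(\xi_i)\mid\tilde\imath=i]-\mathbb E\varphi(\xi_i)\big|=\big|\mathrm{Cov}(\pi_i(W),\varphi(M_iW))\big|\le\mathbb E|M_i\nabla\pi_i(W)|_i .$$
By Kantorovich–Rubinstein duality, the law of $\xi_i$ given $\tilde\imath=i$ can be coupled with $\mathcal N(0,\Sigma_i)$ at expected $|\cdot|_i$-distance at most $p_i^{-1}\mathbb E|M_i\nabla\pi_i(W)|_i$. Generate $\tilde\xi$ from $(\tilde\imath,\xi_{\tilde\imath})$ using these couplings. Since
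$$\nabla\pi_i=-2\beta\pi_i\Big(\Pi_iW-\sum_j\pi_j\Pi_jW\Big),$$
we obtain
$$\mathbb E|\xi_{\tilde\imath}-\tilde\xi|_{\tilde\imath}\le\sum_i\mathbb E|M_i\nabla\pi_i|_i\le4\beta\,\mathbb E\max_{i,j}|M_i\Pi_jW|_i.$$
Finally, $\mathrm{Var}(M_i\Pi_jW)\preceq\Sigma_i$, so (F2) applies. □

**Proof of Theorem 1.** (a) Apply Lemma A2 with $\beta=(K+1)Lm^{a-1/2}$. The coupling error is $O_p(L^{3/2}m^{a-1/2})$, which is of smaller order than the bound in (2.2). The probability that $\tilde\imath$ is not a near-minimizer is at most $N\exp(-\beta m^{1/2-a})\le1/m$.

Call a pair $(i,j)$ *close* if $\Delta_{ij}\le4m^{-a/4}$. By (2.1) and Lemma A1, $(\hat\imath,\tilde\imath)$ is close with probability tending to one.

For a close pair, (A.1) gives $m^{-1}\min_B\mathbb E\|\xi_i-B\xi_j\|^2\le16Km^{-a/2}$. By Assumption 1(iii), $\xi_i=\lambda_{ij}\xi_j+V_{ij}$, where $\|\mathrm{Var}\,V_{ij}\|_S\le\eta^2$ and $\eta=Cm^{-a\epsilon/4}$. The triangle inequality for standard deviations gives
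$$\big|\sigma_i(x)-|\lambda_{ij}|\sigma_j(x)\big|\le\eta\|P(x)\|\le K^{1/2}\eta\,\sigma_i(x).$$
Let $s_{ij}$ be the sign of $\lambda_{ij}$. Then
$$\sup_x|t_i(x)-s_{ij}t_j(x)|\le|V_{ij}|_i+K^{1/2}\eta\,T_j\le C\eta L^{1/2}. \tag{A.3}$$
By (F2), the last inequality holds simultaneously for all close pairs with probability at least $1-2/m$. This proves (2.2) with $s=s_{\hat\imath\tilde\imath}$.

(b) By (A.3) and (F3), $\|F_i-F_j\|_\infty\le C\eta L+2/m$ for every close pair. Combining this with (2.2) and (F3),
$$F_{\hat\imath}(T_{\hat\imath})=F_{\tilde\imath}(T_{\hat\imath})+o_p(1)=F_{\tilde\imath}(|\tilde\xi|_{\tilde\imath})+o_p(1).$$
Given $\tilde\imath$, the variable $F_{\tilde\imath}(|\tilde\xi|_{\tilde\imath})$ is exactly uniform. □

### A.2. Proof of Theorem 2

Let $\hat\imath=i(\hat\gamma)$, $\mu_i=n^{1/2}\Sigma_i^{-1/2}b_i$ and $c_i=\|\mu_i\|^2$. By Assumption 2(i), $\|\mu_{i(\gamma)}\|$ and $n^{1/2}\|h(\cdot,\gamma)\|_2$ bound each other up to a constant factor and an additive $o(1)$ term, uniformly in $\gamma$.

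*Step 1: the feasible quantities.* By (F2), $\max_iT_i=O_p(L^{1/2})$. Assumption 2(iii) gives $\hat\sigma(x,\gamma)/\sigma_{i(\gamma)}(x)=1+O_p(m^{-1/2-\epsilon})$ uniformly. With Assumption 2(i) and (ii), this yields
$$\sup_x|\hat t(x)-t_{\hat\imath}(x)|=O_p(m^{-\epsilon}). \tag{A.4}$$

Let $\widehat F$ be the conditional distribution function of the simulated statistic in Algorithm 1. The matrix square root is Lipschitz in spectral norm on matrices with eigenvalues bounded away from zero. The simulated statistic therefore differs from $|\Sigma_{\hat\imath}^{1/2}\omega|_{\hat\imath}$ by at most $O_p(m^{-1/2-\epsilon})\|\omega\|$. Since $\mathbb P(\|\omega\|>2m^{1/2})\to0$, (F3) gives
$$\|\widehat F-F_{\hat\imath}\|_\infty=o_p(1). \tag{A.5}$$

*Step 2: the criterion.* By (F1) and the Gaussian tail bound, uniformly in $i$,
$$\|Z_i\|^2=m+O_p((mL)^{1/2}),\qquad|\mu_i^\top Z_i|\le O_p(L^{1/2})\|\mu_i\|. \tag{A.6}$$
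By Assumption 2(ii) and (iii), uniformly in $\gamma$ and with $i=i(\gamma)$,
$$J(\gamma)=\|\mu_i+Z_i+O_p(m^{-\epsilon})\|^2\,\big(1+O_p(m^{-1/2-\epsilon})\big).$$
Expanding the square gives
$$|J(\gamma)-H_i|\le O_p(1)\,e(\|\mu_i\|),\qquad e(y)=m^{1/2-\epsilon}+L^{1/2}y+m^{-1/2-\epsilon}y^2. \tag{A.7}$$

Note that $e(y)\le2m^{1/2}+2Lm^{-1/2}y^2$. Use (2.3) to compare $\hat\gamma$ with a parameter whose index minimizes $c_i$. By (A.6) and (A.7),
$$(1-o_p(1))\,c_{\hat\imath}\le(1+o_p(1))\min_ic_i+O_p((mL)^{1/2}). \tag{A.8}$$
Under (2.4), it follows that $c_{\hat\imath}=O_p(m^{1-\epsilon})$. By (A.6), the same bound holds for $c_k$, where $k$ minimizes $H_i$.

Now compare $\hat\gamma$ with a parameter of index $k$. Then (2.3) and (A.7) give
$$H_{\hat\imath}\le\min_iH_i+O_p(L^{1/2}m^{1/2-\epsilon/2}).$$
Hence (2.1) holds with $a=\epsilon/3$.

*Step 3: conclusion.* Part (a) follows from Theorem 1(a) and (A.4). For part (b), let $T^0=\sup_x|\hat t(x)|$. By (A.4), (A.5), (F3) and Theorem 1(b), $\widehat F(T^0)$ is asymptotically uniform. The band covers if and only if $T^0\le cv_\alpha$. Because $\widehat F$ is continuous, this event lies between $\{\widehat F(T^0)<1-\alpha\}$ and $\{\widehat F(T^0)\le1-\alpha\}$. □

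### A.3. Proof of Theorem 3

(a) Under (2.5), condition (2.4) holds and $\min_ic_i=o(1)$. By (A.8), $n\|h(\cdot,\hat\gamma)\|_2^2=O_p((mL)^{1/2})$, which is below $m^{1/2}L$ with probability tending to one. Assumption 3 then gives $|\widehat T(\hat\gamma)-T^0|=o_p(L^{-1/2})$. By (A.5) and (F3), $\widehat F(\widehat T(\hat\gamma))=\widehat F(T^0)+o_p(1)$, and Step 3 above applies.

(b) Relations (A.4) and (A.5) do not use (2.4). Together with (F2), they show that $T^0$ and $cv_\alpha$ are at most $CL^{1/2}$ with probability tending to one. Also with probability tending to one, $\hat\sigma(x,\hat\gamma)\le2K^{1/2}\|P(x)\|$ for all $x$. On these events,
$$\widehat T(\hat\gamma)\ge C_0L^{1/2}/(2K^{1/2})-T^0>cv_\alpha$$
if $C_0$ is large enough. □

### A.4. Proof of Theorem 4

We use the martingale coupling of Cattaneo et al. (2024, Corollary 2.2 with $p=2$), which amends and extends Theorem 1 of Li and Liao (2020). Let $S$ be a sum of square-integrable martingale differences $\zeta_t\in\mathbb R^D$ with conditional covariances $V_t$, and put $\Omega=\sum_tV_t-\mathrm{Var}\,S$. For each $\eta>0$, on an extended space, there is $\tilde S\sim\mathcal N(0,\mathrm{Var}\,S)$ with
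$$\mathbb P(\|S-\tilde S\|>\eta)\le24\Big(\frac{2D\beta_3}{\eta^3}\Big)^{1/3}+17\Big(\frac{2D\,\mathbb E\|\Omega\|_S}{\eta^2}\Big)^{1/3}. \tag{A.9}$$
Here $\beta_3=\sum_t\mathbb E[\|\zeta_t\|^3+\|V_t^{1/2}\omega_t\|^3]$, where the $\omega_t$ are standard Gaussian and independent of the data.

In this proof, the exponent in $m^C$ depends only on $K$ and $d$. By taking $\rho$ small, we can thus make each term $m^Cn^{-1/2}$ smaller than any prescribed power of $1/m$.

*Step 1: coupling.* Let $S(\gamma)=n^{-1/2}\sum_tP(X_t)u_t(\gamma)$, a sum of martingale differences. Burkholder's inequality gives
$$(\mathbb E\|S(\gamma)-S(\gamma')\|^q)^{1/q}\le Cm^{K/2}\|\gamma-\gamma'\|.$$
Let $\Gamma^0\subset\Gamma$ be an $r$-net with $r=m^{-K-2}$ and $|\Gamma^0|\le m^C$. Let $\bar\gamma$ be a net point nearest to $\gamma$. Since $q\ge2d$, Kolmogorov's chaining bound gives
$$\mathbb E\sup_\gamma\|S(\gamma)-S(\bar\gamma)\|\le Cm^{K/2}r^{1-d/q}\le C/m.$$

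Stack $S(\gamma)$ over $\Gamma^0$. Then $D\le m^C$ and $\beta_3\le m^Cn^{-1/2}$. The entries of $nV_t$ are functions of $X_t$ bounded by $m^C$, so Assumption 4(i) gives $\mathbb E\|\Omega\|_S\le m^Cn^{-1/2}$. By (A.9) with $\eta=1/m$, there are jointly Gaussian vectors $\tilde S(\bar\gamma)$, with the same joint covariance as the $S(\bar\gamma)$, such that
$$\sup_\gamma\|S(\gamma)-\tilde S(\bar\gamma)\|=O_p(1/m).$$

*Step 2: Assumption 2(i) and (ii).* Partition $\Gamma$ into nonempty classes of diameter at most $1/n$ on which $\bar\gamma$ is constant. Since $m\ge n^{\rho'}$, polynomially many classes (in $m$) suffice. For class $i$, let $\xi_i=Q^{-1}\tilde S(\bar\gamma)$, and let $b_i$ be the coefficient in Assumption 4(v) at one of its members. As $h$ is Lipschitz in $\gamma$, Assumption 2(i) holds.

Put $e_t=h(X_t,\gamma)-P(X_t)^\top b_{i(\gamma)}$. Then
$$n^{1/2}(\hat b(\gamma)-b_{i(\gamma)})=\widehat Q^{-1}S(\gamma)+n^{-1/2}\widehat Q^{-1}\sum_tP(X_t)e_t.$$
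By the projection property of least squares, the last term has norm at most $\|\widehat Q^{-1}\|_S^{1/2}n^{1/2}\max_t|e_t|$. Moreover, $\|\widehat Q-Q\|=O_p(m^Cn^{-1/2})$ and $\sup_\gamma\|S(\gamma)\|=O_p(m^C)$. Assumption 2(ii) follows.

*Step 3: Assumption 2(iii).* By Step 2, $\sup_{x,\gamma}|\hat h-h|=O_p(m^Cn^{-1/2})$. Replacing $\hat u_t(\gamma)$ by $u_t(\gamma)$ in $\widehat A(\gamma)$ therefore costs $O_p(m^Cn^{-1/2})$. Replacing $\gamma$ by $\bar\gamma$ then costs $O_p(m^Kr)=O_p(m^{-2})$.

On $\Gamma^0$, the remaining average differs from $A(\bar\gamma)=\mathbb E[u_t(\bar\gamma)^2P(X_t)P(X_t)^\top]$ by a martingale average plus a centered average of functions of $X_t$. By Assumption 4(i) and (ii), both are $O_p(m^Cn^{-1/2})$, uniformly over $\Gamma^0$. Since $\Sigma_i=Q^{-1}A(\bar\gamma)Q^{-1}$, Assumption 2(iii) holds.

*Step 4: Assumption 1.* The conditional variance of $u_t(\gamma)$ is bounded above and below, which gives the eigenvalue bounds for $\Sigma_i$. For two net points $\gamma,\gamma'$, abbreviate $u=u_t(\gamma)$, $u'=u_t(\gamma')$ and $P=P(X_t)$. For the corresponding indices,
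$$\|\mathrm{Var}(\xi_i-\lambda\xi_j)\|_S\le C\sup_x\mathbb E[(u-\lambda u')^2|X_t=x].$$
For any matrix $B$, projecting on the direction of $P$ gives
$$\mathbb E\|\tilde S(\gamma)-B\tilde S(\gamma')\|^2=\mathbb E\|Pu-BPu'\|^2\ge\frac mK\,\mathbb E\Big[\Big(u-\frac{P^\top BP}{\|P\|^2}u'\Big)^2\Big].$$
These two bounds, the eigenvalue bounds on $Q$ and Assumption 4(iii) give Assumption 1(iii) with exponent $1/K$. Its base is bounded, so it also holds with any smaller exponent, after enlarging the constant. □

### A.5. Proof of Theorem 5

Each state is visited $m^3$ times, so $\widehat Q=Q=I_m$. We have exactly $n^{1/2}\hat b(\gamma)=\mu_\gamma+\xi_\gamma$, with independent $\xi_\gamma\sim\mathcal N(0,I_m)$. The matrix $\widehat\Sigma(\gamma)$ is diagonal, and its entries are within-state sample variances, equal to $1+O_p(L^{1/2}m^{-3/2})$ uniformly. Thus Assumption 2 holds with $\epsilon=1/4$.

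The critical value solves $(2\Phi(cv_\alpha)-1)^m=1-\alpha$, where $\Phi$ is the standard normal distribution function. Hence $cv_\alpha=(2L)^{1/2}+o(1)$. In all cases below $\|\mu_\gamma\|^2\le mL$, so uniformly in $\gamma$,
$$J(\gamma)=\|\mu_\gamma+\xi_\gamma\|^2+o_p(1),\qquad\widehat T(\gamma)=\max_j|\mu_{\gamma,j}+\xi_{\gamma,j}|+o_p(L^{-1/2}).$$

(a) Take $\mu_\gamma=0$. Every $J(\gamma)$ equals $m+O_p(m^{1/2})$. The events $\{\widehat T(\gamma)>cv_\alpha\}$ are independent, each with probability tending to $\alpha$. Choose $\hat\gamma$ to minimize, or to maximize, $\widehat T(\gamma)$.

(b) Take $\mu_\gamma=((mL)^{1/2},0,\dots,0)^\top$. Uniformly in $\gamma$,
$$J(\gamma)=mL+m+2(mL)^{1/2}\xi_{\gamma,1}+O_p((mL)^{1/2}).$$
Hence $\xi_{\hat\gamma,1}\le\min_\gamma\xi_{\gamma,1}+O_p(1)=-2L^{1/2}+O_p(1)$. The band misses $h(1,\hat\gamma)$ with probability tending to one.

(c) Take $\mu_1=0$. For $\gamma\ge2$, let the first $k=\lceil m^{1/2}/L^2\rceil$ entries of $\mu_\gamma$ equal $2L^{1/2}$, and let the others vanish. The ratio of norms in (2.6) is $(m/k)^{1/2}\le m^{1/4}L$.

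Since $\|\mu_\gamma\|^2=o(m^{1/2})$, the variables $(J(\gamma)-m)/(2m)^{1/2}$ converge to independent standard normals. Thus $\mathbb P(\hat\gamma\ge2)\to1-1/N$. For each $\gamma\ge2$, $\widehat T(\gamma)\ge2L^{1/2}-O_p(1)$, which exceeds $cv_\alpha$ with probability tending to one.

(d) Take $\mu_\gamma=(2L^{1/2},0,\dots,0)^\top$. Condition (2.4) holds, so Theorem 2(a) gives $\xi_{\hat\gamma,1}=O_p(1)$. Our test therefore rejects with probability tending to one.

A given $\gamma$ belongs to the Anderson–Rubin set if three independent events occur: $-L^{1/2}-1\le\xi_{\gamma,1}\le-L^{1/2}$; the first sample variance exceeds $3/4$; and the other $m-1$ absolute t-statistics are at most $cv_\alpha$. Their joint probability is at least $(mL)^{-1/2}/C$. With $m$ independent candidates, the set is nonempty with probability tending to one.

Finally, the $m$ statistics $J(\gamma)$ are i.i.d., and each exceeds the $\chi^2_m$ critical value with probability tending to $\alpha$. Their minimum therefore does so with probability tending to zero. □
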